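# Weakly Quasi M-convex Function Minimization is UEOPL-hard, with Application to the Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semistrictly quasi M-convex functions can be minimized in polynomial time by scaling. A weak form of their exchange axiom still makes local minimizers global on every subbox. We show that minimization under the weak axiom is hard for the class UEOPL, which contains the P-matrix linear complementarity problem and simple stochastic games. This holds for functions that are given by circuits and are finite on the whole feasible region of the simple resource allocation problem, with $n$ variables and an amount $B$ of resource written in binary. For functions with a unique local minimizer in every subbox, the problem is UEOPL-complete. In the oracle model, we show that for even $n$ randomized algorithms need $2^{n/2}$ evaluations, already on instances with $\log B=\mathrm O(n^2\log n)$.

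**Keywords:** discrete optimization, quasi M-convex function, unimodal function, resource allocation, total search problem.

## 1 Introduction

A theory of discrete convexity is expected to provide two things: a guarantee that locally optimal solutions are globally optimal, and a fast algorithm for finding one. For Murota's M-convex functions [11], both come from a single exchange axiom. This paper shows how far apart the two can be when the axiom is read ordinally.

Let $V$ be a set of $n$ elements, let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, and let $\operatorname{dom}f$ be the set where $f$ is finite. Write $\chi_u$ for the unit vector of $u\in V$. An *exchange step from $x$ toward $y$* is a vector $\delta=\chi_v-\chi_u$ with $x(u)>y(u)$ and $x(v)<y(v)$. M-convexity asks that for all $x,y\in\operatorname{dom}f$ and every such $u$, some such $v$ gives $f(x+\delta)+f(y-\delta)\le f(x)+f(y)$. Murota–Shioura [12] replaced this inequality by

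$$f(x+\delta)<f(x),\quad\text{or}\quad f(y-\delta)<f(y),\quad\text{or}\quad f(x+\delta)=f(x)\text{ and }f(y-\delta)=f(y). \tag{1.1}$$

This gives *semistrict quasi M-convexity* and its weak form.

**(SSQM)** For all $x,y\in\operatorname{dom}f$ and every $u$ with $x(u)>y(u)$, some exchange step $\chi_v-\chi_u$ from $x$ toward $y$ satisfies (1.1).

**(SSQM$_{\rm w}$)** For all distinct $x,y\in\operatorname{dom}f$, some exchange step from $x$ toward $y$ satisfies (1.1).

For M-convex functions the corresponding weakening changes nothing [11].

Let $L$ be the $\ell_\infty$-diameter of $\operatorname{dom}f$. Shioura [15] minimized M-convex functions in time polynomial in $n$ and $\log L$ by means of the minimizer cut property. After the proximity theorem of Moriguchi–Murota–Shioura [10], the scaling algorithms of Tamura [17] and Shioura [16] reached $\mathrm O(n^3\log(L/n))$ time. This bound persists under (SSQM) when $L$ is given [16, Theorem 6.3], whereas proximity fails for the M$^\natural$ version of that axiom [13]. The underlying descent algorithm needs only (SSQM$_{\rm w}$) [12]. It is therefore natural to ask whether scaling, or any other technique, can make descent fast under the weak axiom.

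Our aim is to determine the complexity of this task. The weak axiom allows $\operatorname{dom}f$ to be a hidden path. To exclude this source of difficulty, we fix the domain to be the feasible region of the simple resource allocation problem,

$$\Delta(n,B)=\{x\in\mathbf Z^V\mid x\ge 0,\ \textstyle\sum_{u\in V}x(u)=B\}.$$

Our hard functions satisfy the following strict form of (SSQM$_{\rm w}$).

**(UNI)** For all distinct $x,y\in\operatorname{dom}f$ with $f(y)\le f(x)$, some step $\delta$ from $x$ toward $y$ satisfies $f(x+\delta)<f(x)$.

On $\Delta(n,B)$, "step" means exchange step, and a *local minimizer* is a point that no step improves. Condition (UNI) says that the restriction of $f$ to any subbox has a unique local minimizer. For injective functions it is equivalent to (SSQM$_{\rm w}$). A pair $(x,y)$ for which it fails is called a *violation*. We consider the following total search problem.

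**ALLOCATION.** Given $B$ in binary and a Boolean circuit computing $f:\Delta(n,B)\to\mathbf Z$, find a local minimizer or a violation.

The class UEOPL (Unique End of Potential Line) was introduced by Fearnley–Gordon–Mehta–Savani [4].

**Theorem 1.1.** *ALLOCATION is UEOPL-complete. The hardness reduction maps instances with a unique solution to functions satisfying* (UNI).

Together with the reductions in [4], this has the following consequence. A polynomial-time algorithm that minimizes circuits promised to satisfy (SSQM$_{\rm w}$) on $\Delta(n,B)$ would solve P-matrix linear complementarity problems and simple stochastic games in polynomial time. It would also find the sinks of unique sink orientations given by circuits, including cyclic ones.

In the oracle model, the same construction gives an unconditional bound that is uniform in $n$.

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $n$ be even, let $b\ge2$ be an integer, and let $B$ be a multiple of $n$ with $\log B\ge c\,n^2(\log n+b\log b)$. Suppose that a randomized algorithm minimizes every function on $\Delta(n,B)$ satisfying* (UNI) *with probability greater than $1/2$. Then it makes at least $b^{n/2}$ evaluations in the worst case.*

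Taking $b=2$ gives the bound in the abstract. For fixed $\varepsilon>0$ and large $B$ with $\log B\ge n^{2+\varepsilon}$, the theorem gives $(\log B)^{\Omega(n)}$. Nested binary search matches this up to a constant factor in the exponent.

We first prove the corresponding hardness results on the box $\{0,\dots,L\}^d$, where the steps are the *unit steps* $\pm\chi_j$. Two extreme cases of (UNI) on a box have been studied. For $d=2$, Demaine–Langerman [2] investigated the number of probes needed for totally unimodal matrices. For $L=1$, one obtains completely unimodal functions [9], or acyclic unique sink orientations. For such orientations, the almost quadratic query bound of Schurr–Szabó [14] was recently raised to $\exp(\Omega(\log^2d))$ [5]. Our boxes are exponentially wide, so our bounds are incomparable with these.

The closest earlier result is the UEOPL-completeness of One-Permutation Discrete Contraction [4]. There, uniqueness is required only in slices obtained by fixing the last coordinates in one prescribed order. We borrow from that reduction, and from the pebbling argument of [1], the idea of storing checkpoints of a long path in nested registers. The new task is to obtain uniqueness in *every* subbox, together with an objective function. For this we use a chain of hidden surfaces, reminiscent of the hidden curve in [3], and the polynomial sign argument familiar from cyclic polytopes [7].

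Section 2 collects basic facts. Section 3 builds functions with (UNI) from nested surfaces, and Section 4 encodes a path in such surfaces. Section 5 passes to the resource allocation problem and completes both proofs.

## 2 Descent under the Weak Exchange Property

Throughout, effective domains are bounded, logarithms are to base 2, and $\|\cdot\|$ is the $\ell_\infty$-norm. The first two propositions are essentially known (cf. [12, 2]).

**Proposition 2.1.** (i) *If $f$ satisfies* (SSQM$_{\rm w}$) *and $f(y)<f(x)<+\infty$, then some exchange step from $x$ toward $y$ decreases $f$.*

(ii) (UNI) *for exchange steps implies* (SSQM$_{\rm w}$). *The converse holds if $f$ is injective on $\operatorname{dom}f$.*

(iii) (UNI) *holds if and only if the restriction of $f$ to each box meeting $\operatorname{dom}f$ has exactly one local minimizer.*

*Proof.* (i): Take $\delta$ satisfying (1.1). If $f(x+\delta)\ge f(x)$, then $f(y-\delta)\le f(y)<f(x)$. Steps toward $y-\delta$ are steps toward $y$, so induction on the $\ell_1$-distance applies.

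(ii): This follows from the definitions and (i).

(iii): Under (UNI), a local minimizer in a box is strictly better than all other points of the box. If $(x,y)$ is a violation, then $x$ is a local minimizer in the box spanned by $x$ and $y$, and this box has a minimizer other than $x$. □

**Proposition 2.2.** *A function with* (SSQM$_{\rm w}$) *and domain $\Delta(n,B)$, $B\ge1$, can be minimized with $(2\lceil\log(B+1)\rceil)^{n-1}$ evaluations.*

*Proof.* Fix $u\in V$, and let $g(s)$ be the minimum of $f$ subject to $x(u)=s$. By Proposition 2.1 (i), if $g(s')<g(s)$, then $g$ decreases when $s$ moves by one toward $s'$. Comparing $g(s)$ with $g(s+1)$ therefore lets us discard one side. Binary search uses at most $2\lceil\log(B+1)\rceil$ values of $g$, each computed recursively. □

We use two problems from [4]. The first is called UniqueForwardEOPL+1 there.

**LINE.** We are given circuits $S,\Pi$ mapping $\{0,\dots,2^m-1\}$ to itself, with $S(0)\ne0$ and $\Pi(0)=0$. Call $w$ a *vertex* if $S(w)\ne w$. A vertex $w$ is an *end* if $S(w)$ is not a vertex or $\Pi(S(w))\ne\Pi(w)+1$. Find an end, or two distinct vertices with the same value of $\Pi$.

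**OPDC.** We are given an integer box in $\mathbf Z^m$ and circuits $D_1,\dots,D_m$ from the box to $\{\mathrm{up},\mathrm{down},\mathrm{zero}\}$. Call $x$ *$i$-stable* if $D_j(x)=\mathrm{zero}$ for all $j\le i$. Find one of the following:

- (O1) an $m$-stable point;
- (O2) distinct $i$-stable points that agree in all coordinates beyond $i$;
- (O3) $(i-1)$-stable points $x,y$ that agree beyond $i$, with $x(i)=y(i)+1$, $D_i(x)=\mathrm{down}$ and $D_i(y)=\mathrm{up}$;
- (O4) an $(i-1)$-stable point at which $D_i$ points out of the box.

**Theorem 2.3** ([4, Section 3]). *LINE and OPDC are UEOPL-complete, under polynomial-time reductions that preserve the promise of a unique solution.*

## 3 Unimodal Functions from Nested Surfaces

Fix $d\ge1$ and put $K=(d+1)^{2d}$. We use the linearly independent forms

$$z_k(\xi)=\sum_{j=1}^d j^{k-1}\xi(j)\qquad(1\le k\le d,\ \xi\in\mathbf R^d),$$

and put $z_{d+1}\equiv0$. For $F\subseteq\{1,\dots,d\}$, let $P_F(t)=\prod_{i\in F}(t-i)$.

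**Lemma 3.1.** *Let $|F|=k$, $\sigma\in\{1,-1\}$ and $\mu\ge0$. Suppose that $\delta\in\mathbf R^d$ satisfies*

$$\sigma P_F(j)\delta(j)\ge0\ \ (1\le j\le d),\qquad |z_i(\delta)|\le\mu\ \ (i\le k),\qquad \sigma z_{k+1}(\delta)\le\mu .$$

*Then $\|\delta\|\le K\mu$.*

*Proof.* A polynomial $P(t)=\sum_{i\le d}c_it^{i-1}$ satisfies $\sum_jP(j)\delta(j)=\sum_ic_iz_i(\delta)$. The polynomial $P_F$ is monic, and the absolute values of its coefficients sum to at most $(d+1)^k$. Hence

$$\sum_{j\notin F}|\delta(j)|\le\sum_j\sigma P_F(j)\delta(j)\le(d+1)^k\mu,$$

where the case $k=d$ is trivial. For $i\in F$, the same identity with $P=P_{F\setminus\{i\}}$ gives

$$|\delta(i)|\le(d+1)^{k-1}\mu+d^{k-1}\sum_{j\notin F}|\delta(j)|\le K\mu. \qquad\square$$

Consider a map $h=(h_1,\dots,h_d):\mathbf R^d\to\mathbf R^d$ satisfying

**(H1)** $\|h(\xi)-h(\eta)\|\le\|\xi-\eta\|/(2K)$ for all $\xi,\eta$.

The *level* of $\xi$ is the largest $k\le d$ such that $z_i(\xi)=h_i(\xi)$ for all $i\le k$. The points of level at least $k$ form our $k$th surface. The *sign* $\sigma$ of a point of level $k$ is the sign of $z_{k+1}(\xi)-h_{k+1}(\xi)$, with $\sigma=1$ if $k=d$. Its *height* is

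$$H(\xi)=(-k,\ \sigma z_{k+1}(\xi)).$$

Heights are compared lexicographically. A height reveals on which side of the next surface a point lies, but not how far away that surface is.

Let $Q$ be a product of $d$ compact intervals of positive length. A point $\xi\in Q$ of level $k$ and sign $\sigma$ is *critical* for $Q$ if there is a set $F$ of size $k$, called a *basis*, such that

$$\sigma P_F(j)\,(\eta(j)-\xi(j))\ge0\qquad(\eta\in Q,\ 1\le j\le d). \tag{3.1}$$

**Lemma 3.2.** *If $\xi$ is critical for $Q$, then $H(\eta)>H(\xi)$ for all $\eta\in Q\setminus\{\xi\}$.*

*Proof.* Let $\xi$ have level $k$ and sign $\sigma$. We may assume that $\eta$ has level at least $k$. Put $\delta=\eta-\xi$ and $\mu=\|\delta\|/(2K)$. By (H1), $|z_i(\delta)|\le\mu$ for $i\le k$. Since $\|\delta\|>K\mu$, Lemma 3.1 forces $\sigma z_{k+1}(\delta)>\mu$, and in particular $k<d$. Using (H1) again,

$$\sigma(z_{k+1}(\eta)-h_{k+1}(\eta))>\sigma(z_{k+1}(\xi)-h_{k+1}(\xi))>0.$$

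Thus $\eta$ has level $k$ and sign $\sigma$, and $\sigma z_{k+1}(\eta)>\sigma z_{k+1}(\xi)$. □

**Lemma 3.3.** (i) *For a constant map $h\equiv\beta$, the box $Q$ has a unique critical point $\pi(\beta)$. It can be found by solving at most $d+1$ linear programs.*

(ii) $\|\pi(\beta)-\pi(\beta')\|\le K\|\beta-\beta'\|$.

(iii) *Under* (H1), *the map $\pi\circ h$ is a contraction of $Q$ with factor $1/2$. Its fixed point is the unique critical point of $Q$ for $h$.*

*Proof.* Uniqueness follows from Lemma 3.2.

(i): Let $k$ be the largest integer for which $Q_k=\{\xi\in Q\mid z_i(\xi)=\beta_i\ (i\le k)\}$ is nonempty. If $k=d$, its point is critical. Otherwise $z_{k+1}-\beta_{k+1}$ has a constant sign $\sigma$ on the convex set $Q_k$. Let $\xi$ minimize $\sigma z_{k+1}$ on $Q_k$.

This linear program has $k$ independent equations and bounded variables. It therefore has an optimal dual solution whose reduced costs vanish on a set $F$ of $k$ variables. The reduced cost of variable $j$ is a polynomial in $j$ of degree $k$ with leading coefficient $\sigma$, so it equals $\sigma P_F(j)$. Complementary slackness now gives (3.1).

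(ii): Let $\xi=\pi(\beta)$ and $\xi'=\pi(\beta')$ have levels $k\le k'$ for their respective maps, and let $\sigma$ be the sign of $\xi$. Put $\delta=\xi'-\xi$ and $\mu=\|\beta-\beta'\|$. Then $|z_i(\delta)|\le\mu$ for $i\le k$. By Lemma 3.1 it suffices to have $\sigma z_{k+1}(\delta)\le\mu$.

This holds if $k=d$ or if $\sigma(z_{k+1}(\xi')-\beta'_{k+1})\le0$. Otherwise both points have level $k$ and sign $\sigma$. Interchanging them if necessary gives $\sigma z_{k+1}(\delta)\le0$.

(iii): The contraction property follows from (ii) and (H1). The fixed point $\xi$ has the same level and sign for $h$ as for the constant map $h(\xi)$, so it is critical for $h$. □

We now discretize. Fix $\theta\in(0,1)^d$. The *cell* of $x\in\mathbf Z^d$ is $Q(x)=x+\theta+[0,1]^d$, and $\xi_x$ denotes its critical point. We say that coordinate $j$ of $\xi$ is *on a wall* if $\xi(j)-\theta(j)\in\mathbf Z$. We assume:

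**(H2)** A point of level $k$ has at most $d-k$ coordinates on walls.

Suppose that $\xi$ is critical for a box made of cells. By (3.1), all coordinates outside its basis are on walls. Under (H2), therefore, *the basis is exactly the set of coordinates that are not on walls.*

**Theorem 3.4.** *Assume* (H1) *and* (H2). *If $x\ne y$ and $H(\xi_y)\le H(\xi_x)$, then some unit step $\delta$ from $x$ toward $y$ satisfies $H(\xi_{x+\delta})<H(\xi_x)$.*

*Proof.* Let $\xi=\xi_x$ have sign $\sigma$ and basis $F$. Suppose first that $\sigma P_F(j)(y(j)-x(j))\ge0$ for all $j$. Then $\xi$ is critical for the smallest box containing $Q(x)$ and $Q(y)$.

Take $j$ with $x(j)\ne y(j)$. If $j\in F$, then $\xi(j)$ is interior to the $j$th interval of $Q(x)$. If $j\notin F$, it is the endpoint farther from $Q(y)$. In both cases $\xi\notin Q(y)$. Lemma 3.2 gives $H(\xi_y)>H(\xi)$, a contradiction.

Hence $\sigma P_F(j)(y(j)-x(j))<0$ for some $j$. Let $\delta=\pm\chi_j$ be the step toward $y$, and put $Q'=Q(x)\cup Q(x+\delta)$. The only possible basis of $\xi$ for $Q'$ is $F$, and (3.1) fails at $j$. So $\xi$ is not critical for $Q'$. The critical point of $Q'$ has smaller height than $\xi$, and therefore lies in $Q(x+\delta)$. □

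## 4 Encoding a Line

Fix integers $b,q\ge2$ and put $T=b^d$. A *line* is a sequence of *labels* $\lambda_0=0,\lambda_1,\dots,\lambda_T$ in $\{0,\dots,q-1\}$. It is accessed through two oracles:

- $\mathrm{Ver}(t,w)$ accepts if and only if $w=\lambda_t$;
- $\mathrm{Succ}(t,\lambda_t)$ returns $\lambda_{t+1}$, for $t<T$.

We construct a function whose minimizer reveals $\lambda_T$, although each of its values can be computed with only one call to Succ.

### 4.1 The surfaces

We use the constants

$$C=2d^d,\quad E=KC,\quad R=8q,\quad W=3ER^b,\quad \alpha_k=CW^{k-1},\quad \Theta=E^{3d},\quad\theta(j)=\Theta^{-j}.$$

Note that $|z_k(\xi)-z_k(x)|\le C$ for $\xi\in Q(x)$.

The form $z_k$ serves as *register $k$*. Given a *start time* $t\le T-b^k$, the register is responsible for the $b$ *digits* $w_i=\lambda_{t+ib^{k-1}}$ $(1\le i\le b)$. Suppressing $k$ and $t$ in the notation, we put

$$r_i=2\alpha_kR^{b-i},\qquad m_i=\sum_{j=1}^i8w_jr_j,\qquad Z_i=(m_i-4r_i,\ m_i+4r_i)\qquad(0\le i\le b).$$

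Since $8(q-1)<R-1$, we have

$$0\le m_j-m_i<r_i\ \ (i\le j),\qquad Z_j\subseteq(m_i-2r_i,\ m_i+2r_i)\ \ (i<j). \tag{4.1}$$

The *target* of the register is $\tau_k=m_b$. Its *switches* are the numbers $m_i\pm3r_i$ with $1\le i\le b-1$. The *depth* of a real number $s$ is the number of indices $i\in\{1,\dots,b-1\}$ with $|s-m_i|<3r_i$. If two numbers have different depths, the closed interval between them contains a switch.

A point $\xi$ determines the start times of all registers by

$$t_d=0,\qquad t_{k-1}=t_k+b^{k-1}\cdot(\text{depth of }z_k(\xi)\text{ in register }k)\qquad(k=d,\dots,1).$$

Then $t_k\le T-b^k$. If $z_k(\xi)$ has depth $i$ and $k>1$, the last digit of register $k-1$ is the digit $w_{i+1}$ of register $k$. Thus each register works out the next digit of the register above it.

Let $\gamma_k(\xi)$ be the least distance, over $j>k$, from $z_j(\xi)$ to a switch of register $j$. An empty minimum is $+\infty$. Using the start times determined by $\xi$, define

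$$h_k(\xi)=\min\{\tau_k,\ \max\{0,\gamma_k(\xi)-\alpha_k\}/E\}. \tag{4.2}$$

The second term turns a register off before its start time changes. Since $0\le\tau_k<2\alpha_kR^b\le(\alpha_{k+1}-\alpha_k)/E$,

$$h_k=0\ \text{ if }\gamma_k\le\alpha_k,\qquad h_k=\tau_k\ \text{ if }\gamma_k\ge\alpha_{k+1}. \tag{4.3}$$

**Lemma 4.1.** *The map $h$ satisfies* (H1) *and* (H2). *For every $x$, the coordinates of $\xi_x$ are rationals with a common denominator at most $N=\Theta^{d+1}$.*

*Proof.* (H1): Put $e=\max_j|z_j(\xi)-z_j(\eta)|\le d^d\|\xi-\eta\|$. It suffices to show $|h_k(\xi)-h_k(\eta)|\le e/E$. This is clear if the two points determine the same $t_k,\dots,t_d$.

Otherwise take the largest $j\ge k$ for which $t_j$ differs. Register $j+1$ has the same start time at both points, and one of its switches lies between $z_{j+1}(\xi)$ and $z_{j+1}(\eta)$. Both values of $\gamma_k$ are then at most $e$, so both values of $h_k$ lie in $[0,e/E]$.

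(H2): Let $\xi$ have level $k\ge1$. By (4.2), for each $i\le k$ either $Ez_i(\xi)$ is an integer, or $Ez_i(\xi)\pm z_j(\xi)$ is an integer for some $j>i$ and some sign. Hence $G\xi\in\mathbf Z^k$ for an integer $k\times d$ matrix $G$. This matrix has rank $k$, because its rows are triangular combinations of independent forms. Its entries are at most $E^2$ in absolute value, so its minors are less than $\Theta$ in absolute value.

Suppose that fewer than $k$ coordinates of $\xi$ are off the walls. Choose $k-1$ independent columns of $G$ whose span contains the columns of those coordinates. Let $c_j$ be the determinant of the chosen columns together with column $j$. The vector $c$ is a nonzero integer combination of the rows of $G$, and it vanishes on the coordinates that are off the walls. Therefore $\sum_jc_j\Theta^{-j}\in\mathbf Z$. The last nonzero $c_j$ is then divisible by $\Theta$, a contradiction.

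Denominators: Let $\xi=\xi_x$ have basis $F$, and let $G$ be as above. Suppose that $\delta$ is supported on $F$ and $G\delta=0$. Then $|z_i(\delta)|\le\|\delta\|/(2K)$ for $i\le k$. Lemma 3.1, with $\sigma$ chosen so that $\sigma z_{k+1}(\delta)\le0$, gives $\delta=0$. Thus the columns of $G$ in $F$ are independent. The coordinates outside $F$ lie in $\Theta^{-d}\mathbf Z$, and Cramer's rule finishes the proof. □

### 4.2 Evaluation

The targets involve labels far along the line, so $h$ itself cannot be evaluated quickly. The following procedure uses only the labels that can be read from $x$, and one more.

**Procedure EVALUATE$(x)$**

**Step 0:** Put $t_d:=0$.

**Step 1:** [reading] For $k=d,\dots,1$, do the following. For $i=1,\dots,b$, look for the label $w$ with $|z_k(x)-m_{i-1}-8wr_i|<4r_i$, and call $\mathrm{Ver}(t_k+ib^{k-1},w)$. Leave the inner loop if there is no such $w$ or it is rejected. Let $\ell_k$ be the number of accepted digits. Compute the depth of $z_k(x)$ and the time $t_{k-1}$.

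**Step 2:** [one move] Call $\mathrm{Succ}(t_0,\lambda_{t_0})$. Say that $\lambda_t$ is *known* if it has been accepted or returned for time $t$.

**Step 3:** [substitution] Keep the start times of Step 1 fixed. Define $\tilde\gamma_k$ like $\gamma_k$, using in register $j$ only the switches $m_i\pm3r_i$ with $i\le\ell_j$. Put $\tilde\tau_k:=m_i$ for the largest $i$ such that the digits $w_1,\dots,w_i$ of register $k$ are known. Define $\tilde h$ by (4.2) with $\tilde\tau_k$ and $\tilde\gamma_k$.

**Step 4:** Find the critical point of $Q(x)$ for $\tilde h$, and output its height for $\tilde h$. □

In Step 1 there is at most one candidate $w$ for each $i$. By (4.1), the accepted indices are exactly those $i\ge1$ with $z_k(x)\in Z_i$. They determine the depth, which is at most $\ell_k$. It follows that the pair $(t_0,\lambda_{t_0})$ needed in Step 2 is either $(0,0)$ or a pair already accepted.

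**Lemma 4.2.** *Every $\xi\in Q(x)$ has the same level and sign for $\tilde h$ as for $h$.*

*Proof.* In this proof, digits, targets and switches refer to the start times determined by $x$. Put $g_k=\max\{0,\tilde\gamma_k(\xi)-\alpha_k\}/E$.

**Claim.** $h_k(\xi)=\min\{\tau_k,g_k\}$ for every $k$.

[Proof of Claim] A switch of register $j$ omitted in Step 3 has distance at least $2\alpha_j$ from $z_j(x)$. It therefore has distance at least $\alpha_j$ from $z_j(\xi)$. If $\xi$ and $x$ determine the same $t_k,\dots,t_d$, the omission does not affect $h_k(\xi)$, by (4.3).

Otherwise take the largest $j\ge k$ for which $t_j$ differs. Some switch of register $j+1$ lies within $C$ of both $z_{j+1}(x)$ and $z_{j+1}(\xi)$, so it is not omitted. Then $\gamma_k(\xi)$ and $\tilde\gamma_k(\xi)$ are at most $C\le\alpha_k$, and both sides are zero. [End of Claim]

Suppose that $\xi$ has level at least $k-1$ for $h$. It suffices to show that

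$$z_k(\xi)-\min\{\tau_k,g_k\}\quad\text{and}\quad z_k(\xi)-\min\{\tilde\tau_k,g_k\}$$

have the same sign in $\{-,0,+\}$. This is clear if $g_k=0$ or $\ell_k=b$.

It also holds if $w_1,\dots,w_i$ are known for some $i\ge1$ with $|z_k(x)-m_i|\ge2r_i$. Indeed, $\tau_k$ and $\tilde\tau_k$ then lie in $[m_i,m_i+r_i)$, while $z_k(\xi)$ lies outside this interval because $r_i>C$. So $z_k(\xi)-\tau_k$ and $z_k(\xi)-\tilde\tau_k$ have the same sign, and so do their maxima with $z_k(\xi)-g_k$.

Put $\ell=\ell_k$. Since $z_k(x)\notin Z_{\ell+1}$ when $\ell<b$, the only remaining case is

$$\tilde\gamma_k(\xi)>\alpha_k,\qquad \ell<b,\qquad |z_k(x)-m_i|<2r_i\ \ (1\le i\le\ell),\qquad w_{\ell+1}\text{ is not known}.$$

We show that this case cannot occur. The depth of $z_k(x)$ is $\ell$. If $k=1$, Step 2 returns $w_{\ell+1}$, a contradiction.

Let $k>1$. All switches of register $k$ have distance at least $2\alpha_k$ from $z_k(x)$, so $\tilde\gamma_{k-1}(\xi)\ge\alpha_k$. The assumption on the level, the Claim and (4.3) give

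$$z_{k-1}(\xi)=h_{k-1}(\xi)=\tau_{k-1}.$$

Hence $z_{k-1}(x)$ lies in the interval $Z_b$ of register $k-1$, and all digits of that register were accepted. The last of them is $w_{\ell+1}$, again a contradiction. □

**Theorem 4.3.** *Let $L\ge2W^d$. To every line $\lambda$ one can assign a function $f_\lambda:\{0,\dots,L\}^d\to\mathbf Z$ with the following properties.*

(i) *$f_\lambda$ satisfies* (UNI) *for unit steps.*

(ii) *A single procedure computes $f_\lambda(x)$ in time polynomial in $\log L$. It makes at most $db$ calls to* Ver, *followed by one call to* Succ *on $(0,0)$ or on an accepted pair.*

(iii) *When $x$ is the minimizer of $f_\lambda$, the procedure makes an accepted call $\mathrm{Ver}(T,\cdot)$.*

*Proof.* We work on the translated box $\{-W^d,\dots,L-W^d\}^d$. If $H(\xi_x)=(-k,s)$, put $f_\lambda(x)=\lfloor N^2s\rfloor-k\Gamma$, where $\Gamma=4N^2C(L+1)$. We have $|s|\le d^d(L+2)$, and by Lemma 4.1 distinct values of $s$ differ by at least $N^{-2}$. Thus $f_\lambda$ orders the points as their heights do, and Theorem 3.4 gives (i).

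(ii): By Lemma 4.2, the point sought in Step 4 is $\xi_x$, and the output is $H(\xi_x)$. The explicit map $\tilde h$ satisfies (H1). Iterate $\pi\circ\tilde h$ in $Q(x)$, rounding each iterate to the grid $\theta+(8N^2)^{-1}\mathbf Z^d$. By Lemma 3.3, after $\mathrm O(\log N)$ iterations the error is less than $1/(2N^2)$. Continued fractions then recover $\xi_x$ exactly [8]. The quantities $d$, $b$, $\log q$ and $\log N$ are all polynomial in $\log L$.

(iii): Define $\xi^*$ by $z_k(\xi^*)=\tau_k$, where register $k$ has start time $T-b^k$. By (4.1), $\tau_k$ has depth $b-1$ and distance more than $\alpha_k$ from the switches of its register. So $\xi^*$ determines exactly these start times, and it has level $d$ by (4.3).

Lemma 3.1 gives $\|\xi^*\|\le2K\alpha_dR^b\le W^d-2$. Hence $\xi^*\in Q(x)$ for a point $x$ of the box, and this $x$ is the minimizer. Since $z_d(x)\in Z_b$, all digits of register $d$ are accepted. The last one is $\lambda_T$. □

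### 4.3 Hardness on a box

Let **BOX** be the analogue of ALLOCATION for a circuit on $\{0,\dots,L\}^d$, with unit steps. Below we also run the procedure of Theorem 4.3 with oracles that may not come from a line. If it fails or exceeds its time bound, it returns $0$.

**Theorem 4.4.** *LINE reduces to BOX in polynomial time. If the instance of LINE has a unique solution, the resulting function satisfies* (UNI).

*Proof.* Put $d=m$, $b=2$, $q=2^m+2d(2d+2)$ and $L=2W^d$. Let $\mathrm{Ver}(t,w)$ accept if $w$ is a vertex with $\Pi(w)=t$ or an end with $\Pi(w)\le t$. Let $\mathrm{Succ}(t,w)$ return $w$ if $w$ is an end, and $S(w)$ otherwise. If Ver accepts $(t,w)$, it also accepts $(t+1,\mathrm{Succ}(t,w))$. Let $f$ be the function computed by the procedure with these oracles.

If the instance has a unique solution, its vertices form a single path from $0$ to the end. The oracles then come from a line, and $f$ satisfies (UNI).

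In general, suppose that we are given a local minimizer $x$ or a violation $(x,y)$. Run the procedure at $x$, at its neighbors, and at $y$ if present. These are at most $2d+2$ runs. Let $\mathcal A$ consist of $(0,0)$ and all pairs $(t,w)$ accepted or returned in these runs. If $\mathcal A$ contains an end, or two labels for the same time, we have solved LINE.

Assume that it contains neither. Fewer than $q$ pairs were rejected, and none of them is in $\mathcal A$. So some line $\lambda$ contains $\mathcal A$ and avoids all rejected pairs. Our runs are also runs for $\lambda$, which means that $f=f_\lambda$ at all the points considered.

By Theorem 4.3 (i), the given solution cannot be a violation, and $x$ is the minimizer of $f_\lambda$. By Theorem 4.3 (iii), $\mathcal A$ contains a pair $(T,w)$. Since $\Pi(w)<2^m=T$, the vertex $w$ is an end, contrary to the assumption. □

**Theorem 4.5.** *Let $q=2db^{d+1}$ and $L\ge2W^d$. For every randomized algorithm making fewer than $b^d$ evaluations, there is a line $\lambda$ such that the algorithm finds the minimizer of $f_\lambda$ with probability at most $1/2$. Here $\log(2W^d)=\mathrm O(d^2(\log d+b\log b))$.*

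*Proof.* Choose $\lambda_1,\dots,\lambda_T$ independently and uniformly, and fix the random bits of the algorithm. Append one evaluation at its output, so that there are at most $T$ evaluations. Answer them by the procedure of Theorem 4.3. Call a query $\mathrm{Ver}(t,w)$ in the $i$th evaluation *early* if $t\ge i$. By Theorem 4.3 (iii), success requires an accepted early query.

Consider the modified run in which all early queries are rejected. Its $i$th call to Succ returns a label of time at most $i$. By induction, the Ver queries of its $i$th evaluation depend only on $\lambda_1,\dots,\lambda_{i-1}$. Each early query of this run is therefore correct with probability $1/q$.

The true run agrees with the modified run up to the first correct early query. Hence the probability of success is at most $Tdb/q=1/2$, and averaging gives the required line. The estimate for $W$ follows from $\log E=\mathrm O(d\log(d+1))$ and $\log R=\mathrm O(d\log b)$. □

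## 5 Application to the Resource Allocation Problem

### 5.1 From a box to an allocation

Let $f:\{0,\dots,L\}^d\to\mathbf Z$, and put $n=2d$ and $B=dL$. We group the variables in pairs $j,j'$, write a point of $\Delta(n,B)$ as $(x,x')$, and put $s=x+x'$. With $s^*=(L,\dots,L)$, define

$$\psi(s)=\sum_{j=1}^d\{d\,(s(j)-L)^2+j\,s(j)\},\qquad 
\hat f(x,x')=\Gamma'\psi(s)+\begin{cases}f(x)&(s=s^*),\\ \sum_jx(j)&(s\ne s^*).\end{cases}$$

Here $\Gamma'$ is an integer exceeding $2B$ and twice a known bound on $|f|$.

**Lemma 5.1.** *Every local minimizer or violation of $\hat f$ consists of points with $s=s^*$. Their first components form, respectively, a local minimizer or a violation of $f$ for unit steps.*

*Proof.* Let $s\ne\bar s$ have the same coordinate sum. Write $\bar s-s$ as a sum of exchange steps $\delta_i$ from $s$ toward $\bar s$. Separable convexity gives

$$\psi(\bar s)-\psi(s)\ge\sum_i\{\psi(s+\delta_i)-\psi(s)\}. \tag{5.1}$$

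The term of a step $\chi_v-\chi_u$ is congruent to $v-u$ modulo $d$, and hence nonzero. So if $\psi(\bar s)\le\psi(s)$, some step toward $\bar s$ decreases $\psi$. At $s=s^*$ every term equals $2d+v-u>0$, so $s^*$ is the unique minimizer of $\psi$.

Take distinct points $(x,x')$ and $(y,y')$, with sums $s$ and $\bar s$, such that $\hat f(y,y')\le\hat f(x,x')$. Then $\psi(\bar s)\le\psi(s)$.

- If $s\ne\bar s$, the step just found lifts to an improving exchange step from $(x,x')$ toward $(y,y')$.
- If $s=\bar s\ne s^*$, then $x(j)>y(j)$ for some $j$. Moving one unit from $j$ to $j'$ is an improving step toward $(y,y')$.

Thus violations occur only where $s=s^*$. Comparing with any point of sum $s^*$ shows the same for local minimizers. At such points, each unit step of $x$ is an exchange between some $j$ and $j'$. □

*Proof of Theorem 1.2.* Put $d=n/2$ and $L=B/d$. For a sufficiently large constant $c$, Theorem 4.5 applies. By Lemma 5.1, $\hat f_\lambda$ satisfies (UNI), and its minimizer yields that of $f_\lambda$. Each evaluation of $\hat f_\lambda$ needs at most one evaluation of $f_\lambda$. □

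### 5.2 Membership in UEOPL

**Lemma 5.2.** *ALLOCATION reduces to OPDC in polynomial time.*

*Proof.* Let $V=\{0,1,\dots,m\}$. A point $x\in\{0,\dots,B\}^m$ is *feasible* if its coordinate sum is at most $B$. We identify it with the point of $\Delta(n,B)$ that puts the remainder in coordinate $0$, and we take $f=+\infty$ outside $\Delta(n,B)$.

For feasible $x$, let $D_i(x)$ be

- up, if $f(x+\chi_i-\chi_j)<f(x)$ for some $j<i$;
- otherwise down, if $f(x-\chi_i+\chi_j)<f(x)$ for some $j<i$;
- otherwise zero.

For infeasible $x$, let $D_i(x)$ be down if $x(i)>0$, and zero otherwise.

A feasible point is $i$-stable exactly when no exchange within $\{0,\dots,i\}$ improves it. An infeasible $i$-stable point vanishes in coordinates $1,\dots,i$. All points agreeing with it beyond $i$ are then infeasible, and no other such point is $i$-stable.

It follows that (O1) gives a local minimizer. In (O2) both points are feasible, and in a suitable order they form a violation. Case (O4) cannot occur.

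In (O3), $y$ is feasible and has a better neighbor $\bar y$ that agrees with $x$ beyond $i-1$. Therefore $x$ is feasible, and it has a better neighbor $\bar x$ that agrees with $y$ beyond $i-1$. If $f(x)\le f(y)$, then $(y,\bar x)$ is a violation. Otherwise $(x,\bar y)$ is a violation. □

*Proof of Theorem 1.1.* Theorem 4.4 and Lemmas 5.1 and 5.2 give the reductions

$$\text{LINE}\ \to\ \text{BOX}\ \to\ \text{ALLOCATION}\ \to\ \text{OPDC}.$$

By Theorem 2.3, all four problems are UEOPL-complete. The assertion about unique solutions follows from Theorem 4.4 and Lemma 5.1. □

## 6 Concluding Remarks

Changing one quantifier in (SSQM) turns a problem solved by scaling into a UEOPL-hard one, although descent remains correct on every subbox. The functions $f_\lambda$ also satisfy the M$^\natural$ version of the weak axiom, in which unit steps are allowed as well as exchanges. Theorems 4.4 and 4.5 therefore apply to the maximization of ordinally weak-concave functions [6] on integer boxes.

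Fearnley et al. [4] point out that a hardness proof for unique sink orientations would require an instance of OPDC with a unique fixed point in every slice. Theorem 4.4 supplies such instances: let $D_i$ be the direction of the improving unit step in coordinate $i$, and apply Proposition 2.1 (iii). Our grid is exponentially wide, however, so we do not prove their conjecture that unique sink orientations of cubes are UEOPL-hard.

Three questions remain open here. We do not know whether UEOPL-hardness persists when $B$ is polynomial in $n$. Membership in UEOPL is proved for (UNI) only, and ties under (SSQM$_{\rm w}$) might make the problem harder. Finally, there is a gap between the exponent $n/2$ in Theorem 1.2 and the exponent $n-1$ in Proposition 2.2.
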